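# Sharp moment thresholds for leave-one-out confidence tubes in Fréchet regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyazaki and Im (2026) studentize confidence tubes for conditional Fréchet means by exact leave-one-out (LOO) fits, by Newton approximations to those fits, or by residuals. Under their conditions the three choices are equivalent to first order. We ask how heavy a response tail each choice can tolerate. For a $p$-dimensional predictor, a response in a Hadamard manifold, and a bandwidth of the mean squared error optimal order, the existing theory needs moments of order above $(p+4)/2$. We prove that the unmodified tubes have asymptotically exact coverage with moments of order $\nu>2$, provided that $\nu$ exceeds $(p+4)/3$ for residuals, $(p+4)/(4-2^{1-k})$ for $k$ Newton steps, and $(p+4)/4$ for exact deletion. Every threshold is sharp: below it, coverage tends to zero in a model on the hyperbolic plane with a constant regression function. The thresholds are caused by curvature. With the same design and Euclidean responses, the LOO tube is exact for every $\nu>2$ and every $p$.

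**Keywords:** Fréchet regression; heavy tails; jackknife; Riemannian Newton method; self-normalization; simultaneous confidence tube.

## 1. Introduction

Local Fréchet regression (Petersen and Müller, 2019) estimates a conditional mean by minimizing a weighted sum of squared distances. Miyazaki and Im (2026), abbreviated MI, extend the robust bias correction of Calonico et al. (2018) to this estimator and obtain simultaneous confidence tubes. Their covariance estimator, an intrinsic analogue of HC3 (MacKinnon and White, 1985), is built from the displacements between the full-sample fit and the LOO fits. They show that a single Newton step, or a residual-based sandwich estimator, is valid under the same conditions. They note that their first-order theory does not rank the covariance estimators.

We show that the constructions differ at first order once the response has heavy tails. Write $N=nh^p\asymp n^\kappa$ for the local sample size, and suppose the response has moments of order $\nu$. MI require $\nu\kappa>2$. This says that the most distant response, at distance about $n^{1/\nu}$, moves the estimate by less than the standard error $N^{-1/2}$. The same restriction appears in the Gaussian approximation of Euclidean kernel processes (Chernozhukov et al., 2014). Restrictions of this kind are necessary for maxima that are not self-normalized (Kock and Preinerstorfer, 2024).

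It is classical that studentizing a sum removes much of the influence of a large summand (Efron, 1969; Jing et al., 2003), and this has been used in multiple testing (Fan et al., 2007). Chang et al. (2025) give a Gaussian approximation for maxima of dependent self-normalized sums. For kernel-weighted coordinates, their bound contains the expected number of responses beyond $\sqrt N$, so the same restriction returns. A recent preprint (arXiv:2612.20356) works with marginal moments of order just above two, and shows that the approximation can fail when correlations approach one. These results concern scalar sums. For non-Euclidean data, Chang et al. (2026) construct tubes for tangent vector fields, and Im and Kurisu (2026) study robust local Fréchet estimators. We know of no work that determines the moments needed by a LOO tube on a curved space.

Our answer rests on the following mechanism. A response at distance $\rho$ moves the estimate by about $t=\rho/N$. When $t\gg N^{-1/2}$, the confidence ellipsoid has length of order $t$ and width of order $N^{-1/2}$, up to logarithms. It covers the target only if its long axis is aimed to within that width. Exact deletion aims the axis at the fit without the distant response. An approximation by $k$ Newton steps misses that point by order $t^{2^k}$, and curvature can make the miss transverse. The resulting conditions, in addition to $\nu>2$, are as follows.

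| Result | General bandwidth | $h\asymp n^{-1/(p+4)}$ |
|---|---|---|
| MI, all constructions | $\nu\kappa>2$ | $\nu>(p+4)/2$ |
| Residuals | $\nu\kappa>4/3$ | $\nu>(p+4)/3$ |
| $k$ Newton steps | $\nu\kappa>1/(1-2^{-k-1})$ | $\nu>(p+4)/(4-2^{1-k})$ |
| Exact LOO | $\nu\kappa>1$ | $\nu>(p+4)/4$ |
| LOO for Euclidean local polynomial fits | none | none |

The three middle rows are sharp. The doubling of accuracy with each Newton step is well known (Robinson, 1988), and Andrews (2002) uses it for higher-order bootstrap refinements. Here the number of steps decides whether the limiting coverage is $1-\alpha$ or zero.

Sections 2 and 3 recall the estimators and tubes. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2. Problem Setting and Estimators

### 2.1 Problem setting

Let $\mathcal X$ be a complete Riemannian manifold of dimension $p$, and let $\mathcal Y$ be a Hadamard manifold of dimension $q$. Both distances are denoted by $d$. The data $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$. The target $m_z$ is the minimizer of $F(\omega;z)=\frac12\mathbb E[d(\omega,Y)^2\mid X=z]$. Define vector fields on $\mathcal Y$ by
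$$
\ell_y(\omega)=\operatorname{Log}_\omega y,\qquad \ell_i=\ell_{Y_i},\qquad s_z=\mathbb E[\ell_Y\mid X=z]=-\operatorname{grad}F(\cdot;z).
$$
Hessian comparison gives $-\nabla s_z\succeq I$. Put $A_z=-\nabla s_z(m_z)$.

### 2.2 Local linear and bias-corrected estimators

Fix an evaluation point $x$, which we often suppress. For $X_i$ near $x$, put $z_i=\operatorname{Log}_xX_i$. Given kernels $K_1,K_2$ and bandwidths $h,b$, let
$$
K_{1i}=K_1(d(X_i,x)/h),\quad K_{2i}=K_2(d(X_i,x)/b),\quad r_{1i}=(1,z_i/h),\quad r_{2i}=\bigl(1,z_i/b,\tfrac12(z_i/b)^{\otimes2}\bigr).
$$
With $\Gamma_j=\sum_iK_{ji}r_{ji}^{\otimes2}$, the local linear weights and the bias weights are
$$
w_i=K_{1i}\langle r_{1i},\Gamma_1^{-1}(1,0)\rangle,\qquad
u_i=\frac{h^2}{2b^2}K_{2i}\Bigl\langle r_{2i},\Gamma_2^{-1}\Bigl(0,0,\sum_lw_l(z_l/h)^{\otimes2}\Bigr)\Bigr\rangle .
$$
These are the weights for Riemannian robust bias correction (RRBC). For undersmoothing (US), set $u_i=0$. Write $g_i=w_i-u_i$. Both $(w_i)$ and $(g_i)$ reproduce the value at zero of affine functions of $z_i$. For RRBC, $(g_i)$ also reproduces quadratic functions.

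Let $S=\sum_iw_i\ell_i$, $U=\sum_iu_i\ell_i$ and $\mathbf S=(S,U)$. Define the Newton map and the correction map by
$$
\mathcal N_S(\omega)=\operatorname{Exp}_\omega\bigl[-(\nabla S(\omega))^{-1}S(\omega)\bigr],\qquad
\mathcal C_{\mathbf S}(\omega)=\operatorname{Exp}_\omega\bigl[(\nabla S(\omega))^{-1}U(\omega)\bigr].
$$
The local linear estimator $\hat m_h$ is a global minimizer of $\frac12\sum_iw_id(\cdot,Y_i)^2$. The US or RRBC estimator of MI is $\hat m=\mathcal C_{\mathbf S}(\hat m_h)$.

## 3. Covariance Constructions and Confidence Tubes

### 3.1 Three constructions

A superscript $(-i)$ means that all weights and fits are recomputed without observation $i$. The exact and $k$-step LOO displacements are
$$
d_i^{[\infty]}=-\operatorname{Log}_{\hat m}\hat m^{(-i)},\qquad
d_i^{[k]}=-\operatorname{Log}_{\hat m}\mathcal C_{\mathbf S^{(-i)}}\bigl(\mathcal N^{\,k}_{S^{(-i)}}(\hat m_h)\bigr),\quad k=1,2,\ldots
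$$
Let $\hat\varepsilon_{ji}$ be the residuals from regressing $\ell_i(\hat m_h)$ on $r_{ji}$ with weights $K_{ji}$. Put $\hat A=-\nabla S(\hat m_h)$, and let $\Pi$ be parallel transport from $\hat m_h$ to $\hat m$. The residual-based construction uses
$$
d_i^{[\mathrm{res}]}=\Pi\hat A^{-1}(w_i\hat\varepsilon_{1i}-u_i\hat\varepsilon_{2i}).
$$
For $k\in\{\mathrm{res},1,2,\ldots,\infty\}$, the covariance estimator is $\hat\Omega=N\sum_i(d_i^{[k]})^{\otimes2}$.

### 3.2 Simultaneous confidence tubes

Put $D=-\operatorname{Log}_{\hat m}m_x$. We write the Wald statistic in the form
$$
W(x)=\min\Bigl\{|\lambda|^2:\ \lambda\in\mathbb R^n,\ \sum_i\lambda_id_i^{[k]}=D\Bigr\}. \tag{1}
$$
This equals $N\langle D,\hat\Omega^{-1}D\rangle$ when $\hat\Omega$ is invertible.

For independent standard normal multipliers $\xi_i$, let $W^*(x)=N|\hat\Omega^{-1/2}\sum_i\xi_id_i^{[k]}|^2$, using the Moore–Penrose inverse if necessary. Given the data, $W^*(x)$ is chi-square with at most $q$ degrees of freedom.

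Fix $\alpha\in(0,1)$ and a finite grid $\mathcal G_n$. Let $\hat c$ be the order statistic of rank $\lceil(B_n+1)(1-\alpha)\rceil$ among $B_n\to\infty$ draws of $\max_{\mathcal G_n}W^*$. The tube consists of the sets
$$
\widehat{\mathcal T}(x)=\Bigl\{\operatorname{Exp}_{\hat m}\Bigl[\sum_i\lambda_id_i^{[k]}\Bigr]:|\lambda|^2\le\hat c\Bigr\}.
$$
Thus $m_x\in\widehat{\mathcal T}(x)$ exactly when $W(x)\le\hat c$. Where an ingredient is undefined, we take $\widehat{\mathcal T}(x)=\mathcal Y$ and $W(x)=W^*(x)=0$.

## 4. Asymptotic Theory

### 4.1 Conditions

Let $\mathcal X_0\subset\mathcal X$ be compact, with a relatively compact open neighborhood $\mathcal X_1$.

**Assumption 1.** On $\mathcal X_1$, the predictor has a density bounded above and away from zero. The kernels are nonnegative, compactly supported, of bounded variation, and not almost everywhere zero. The bandwidths satisfy $b\asymp h$ and $N=nh^p\asymp n^\kappa$, where $0<\kappa\le4/(p+4)$. For US the last inequality is strict.

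**Assumption 2.** The interior of a closed ball $\mathbb B\subset\mathcal Y$ contains the closure of $m(\mathcal X_1)$. For a vector field $v$, write $\|v\|_j=\max_{l\le j}\sup_{\mathbb B}|\nabla^lv|$, and put $\mathcal E(y)=1+\|\ell_y\|_2$.

1. For some $\nu>2$, $\sup_{z\in\mathcal X_1}\mathbb E[\mathcal E(Y)^\nu\mid X=z]<\infty$.
2. $F$ is continuous on $\mathcal Y\times\mathcal X_1$. For some $\gamma\in(0,1]$, the maps $z\mapsto s_z(\omega)$ and $z\mapsto\nabla s_z(\omega)$ are bounded in $C^{2,\gamma}(\mathcal X_1)$ and $C^2(\mathcal X_1)$, respectively, uniformly in $\omega\in\mathbb B$.
3. For some $c>0$, $\operatorname{Cov}(\ell_Y(m_x)\mid X=z)\succeq cI$ whenever $x\in\mathcal X_0$ and $d(x,z)\le c$.

**Assumption 3.** The sets $\mathcal G_n\subseteq\mathcal I_n\subseteq\mathcal X_0$ are deterministic, nonempty and compact. Every ball of radius $h$ contains at most $n^{o(1)}$ points of $\mathcal G_n$, and $\sup_{x\in\mathcal I_n}d(x,\mathcal G_n)=o(h/\log^2n)$.

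After shrinking $\mathcal X_1$, Assumption 2 follows from Assumption 5(H) of MI with $2r_0=\nu$ and without its rate conditions; see their Lemma B.5 and the proof of their Lemma D.1. Assumption 3 allows coverage over the grid, $\mathcal I_n=\mathcal G_n$. It also allows coverage over the continuum $\mathcal I_n=\mathcal X_0$, with the fill distance of their Remark 4.2.

### 4.2 Validity

Define
$$
\theta_k=\frac1{1-2^{-k-1}}\quad(k=1,2,\ldots),\qquad\theta_\infty=1,\qquad\theta_{\mathrm{res}}=\theta_1=\frac43 .
$$

**Theorem 4.1.** *Suppose Assumptions 1–3 hold. Use US or RRBC with construction $k\in\{\mathrm{res},1,2,\ldots,\infty\}$. If $\nu\kappa>\theta_k$, then*
$$
\mathbb P\bigl(m_x\in\widehat{\mathcal T}(x)\text{ for every }x\in\mathcal I_n\bigr)\to1-\alpha. \tag{2}
$$

The proof in MI uses uniform consistency of $\hat\Omega$, which can fail when $\nu\kappa<2$. We show instead that, where it fails, the distant responses add at most a constant to $W$. Those locations are too rare to determine either maximum.

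### 4.3 Sharpness

**Theorem 4.2.** *Let $X$ be uniform on $[-2,2]^p\subset\mathbb R^p$, and take $\mathcal X_0=[-1,1]^p$, $K_1=K_2=\mathbf 1_{[0,1]}$ and $b=h$. Suppose Assumptions 1 and 3 hold, and every point of $\mathcal X_0$ is within $h$ of $\mathcal G_n$. Use US or RRBC with construction $k\in\{\mathrm{res},1,2,\ldots,\infty\}$.*

*If $\nu>2$ and $\nu\kappa<\theta_k$, there is a response $Y$ in the hyperbolic plane $\mathbb H^2$, independent of $X$ and having a density, such that Assumption 2 holds and*
$$
\mathbb P\bigl(m_x\in\widehat{\mathcal T}(x)\text{ for every }x\in\mathcal G_n\bigr)\to0 .
$$

**Remark 4.1.** The law of $Y$ does not depend on $n$. On $\mathbb H^2$ we have $\mathcal E(y)\asymp1+d(y_0,y)$ for any fixed $y_0$, so $\nu$ counts ordinary moments of the distance.

**Remark 4.2.** Theorem 4.2 also holds for $2\times2$ positive-definite matrices with the affine-invariant metric. This space is $\mathbb R\times\mathbb H^2$ up to scale. Add an independent uniform first coordinate to the example. By (1), this cannot decrease $W$, and the bound (E.1) on $\hat c$ remains valid.

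**Remark 4.3.** Suppose $\nu>2$ and $\theta_{k+1}<\nu\kappa<\theta_k$. The two theorems give a single model in which $k$ Newton steps have limiting coverage zero and $k+1$ steps have limiting coverage $1-\alpha$.

### 4.4 Euclidean responses

**Theorem 4.3.** *Let $\mathcal Y=\mathbb R^q$, and suppose Assumptions 1–3 hold. Use US, or RRBC with $b=h$ and $K_2=K_1$. For every $k\in\{1,2,\ldots,\infty\}$, (2) holds with no condition on $\nu\kappa$.*

This includes the design of Theorem 4.2, so the LOO thresholds are effects of curvature.

## 5. Discussion

At the bandwidth order $n^{-1/(p+4)}$, any moment of order above two suffices for exact LOO when $p\le4$. The same is true for two Newton steps when $p\le3$, and for residuals only when $p\le2$. In general, if $\nu\kappa>1$, it is enough to take $k>\log_2\{\nu\kappa/(\nu\kappa-1)\}-1$ steps. This supports the practice in MI of iterating beyond the first step.

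The boundary cases $\nu\kappa=\theta_k$ are not settled here. We also restrict attention to deterministic bandwidths and to critical values computed on a grid. Theorem 4.2 is a worst-case statement, and particular response laws may tolerate heavier tails.

---

# Supplementary Material

## A. Notation and conventions

The constants $c,C>0$ may change between occurrences but do not depend on $n$, $x$ or $i$. We write "whp" for "with probability tending to one." A fixed smooth orthonormal frame on $\mathcal Y$ identifies all tangent spaces with $\mathbb R^q$. Observations with $X_i\notin\mathcal X_1$ play no role and are ignored.

**Rates.** Put $\delta=\sqrt{\log n/N}$ and $\tau=N^{1/4+1/(2\nu)}$. Let $\varrho$ stand for any quantity of the form $N^{-1/2}n^{-c}$. Since $\nu>2$,
$$
N\tau^{-\nu}\le n^{-c},\qquad \tau^{1-\nu}+\tau\log n/N\le\varrho. \tag{A.1}
$$
Assumption 1 gives $h^2\le CN^{-1/2}$ and $h^{2+\gamma}\le\varrho$. For US it gives $h^2\le\varrho$.

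**Outliers and windows.** Write $E_i=\mathcal E(Y_i)$, and call $i$ an *outlier* if $E_i>\tau$. The *window* at $x$ is $I(x)=\{i:d(X_i,x)\le Rh\}$, where $R$ is large enough to include both kernel supports. All displacements vanish outside the window.

Let $\mathcal L=\mathcal L(x)$ be the set of outliers in $I(x)$, and put $J=I(x)\setminus\mathcal L$. Let $t_1\ge t_2$ be the two largest values of $E_i/N$ for $i\in\mathcal L$, with missing values set to zero.

**Conditioning.** Let $\mathcal F$ be generated by the predictors, the set of outliers, and the responses of the outliers. Write $\bar{\mathbb E}=\mathbb E[\,\cdot\mid\mathcal F]$. Given $\mathcal F$, the other responses are independent, each conditioned on $E_i\le\tau$. For these observations,
$$
\bar{\mathbb E}E_i^2\le C,\qquad\|\bar{\mathbb E}\ell_i-s_{X_i}\|_2\le C\tau^{1-\nu}, \tag{A.2}
$$
and the conditioning changes second moments of $\ell_i$ by $O(\tau^{2-\nu})$.

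Put $\epsilon_i=\ell_i-\bar{\mathbb E}\ell_i$, which is zero for outliers. Define
$$
V(x)=\sum_ig_i^2\,\bar{\mathbb E}[\epsilon_i(m_x)^{\otimes2}],\qquad\zeta_i(x)=V(x)^{-1/2}g_i\epsilon_i(m_x),\qquad Z(x)=\sum_i\zeta_i(x).
$$

**Cited results.** We use three facts about the largest coordinate of a centered random vector of dimension at most $n^C$. The bounds depend only on the indicated constants.

- **(G1)** Suppose the vector is a sum of at most $n$ independent centered vectors with entries bounded by $n^{-c}$, and its coordinates have variance one. Then its maximum is within Kolmogorov distance $o(1)$ of the maximum of a Gaussian vector with the same covariance (Chernozhukov et al., 2017, Proposition 2.1).
- **(G2)** Suppose two Gaussian vectors have covariance entries differing by at most $n^{-c}$, and one has unit variances. Then their maxima are within Kolmogorov distance $o(1)$ (Chernozhukov et al., 2015, Theorem 2).
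- **(G3)** The maximum of a Gaussian vector with unit variances lies in a given interval of length $\varepsilon$ with probability at most $C\varepsilon\sqrt{\log n}$ (Chernozhukov et al., 2015, Theorem 3).

We apply these to maxima of norms in $\mathbb R^q$ by projecting on a $1/n$-net of directions. By (G3), the discretization error is negligible.

## B. Design, outliers and concentration

**Lemma B.1.** *Whp, the following hold for all $x,x'\in\mathcal X_0$ with $d(x,x')\le h$, where $\Delta=d(x,x')/h+\log n/N$.*

*(a) $|I(x)|\le CN$ and $\sum_i|K_{ji}(x)-K_{ji}(x')|\le CN\Delta$.*

*(b) $\sum_iK_{ji}^2P(z_i/h)^2\ge cN|P|^2$ for every polynomial $P$ of degree at most four, where $|P|$ is the norm of its coefficient vector.*

*(c) $|w_i|+|u_i|\le C/N$ and $\sum_i|g_i(x)-g_i(x')|\le C\Delta$.*

*(d) Each of the two weight sequences has the form $K_{ji}\langle r_{ji},v\rangle$ with $|v|\le C/N$. Deleting one observation changes $v$ by $O(N^{-2})$.*

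*Proof.* A spherical shell of width $s$ and outer radius at most $Ch$ has probability at most $Ch^{p-1}s$. Apply Bernstein's inequality to shells whose centers and radii lie on nets of polynomial size, and enlarge any other shell to one of these. Whp, every such shell contains at most $C(Ns/h+\log n)$ predictors.

Bounded variation gives a finite, compactly supported measure $\mu_j$ with $|K_j(s)-K_j(s')|\le\mu_j([s,s'])$. Integrating the shell bound against $\mu_j$ proves (a).

The expectation of the quadratic form in (b) is at least $cN|P|^2$, since $K_j>0$ on a set of positive measure. Bernstein's inequality gives (b) on a polynomial net of points $x$, and (a) extends it to $\mathcal X_0$.

Hence $\Gamma_j\asymp NI$. After parallel transport, $\Gamma_j(x)$ and $\Gamma_j(x')$ differ by $O(N\Delta)$. A deletion changes $\Gamma_j$ by $O(1)$. The weight formulas now give (c) and (d). ∎

**Lemma B.2.** *Whp, for all $x\in\mathcal X_0$,*
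$$
|\mathcal L(x)|\le C,\qquad t_1\le\frac{n^{1/\nu}\log n}{N},\qquad t_1t_2\le\frac{(nN)^{1/\nu}\log n}{N^2}.
$$

*Proof.* There are $O(h^{-p})$ balls of radius $(R+1)h$ such that every window lies in one of them. Each ball contains $l$ or more outliers with probability at most $(CN\tau^{-\nu})^l$. By (A.1), a large fixed $l$ gives the first bound.

The expected number of indices with $E_i>y$ is at most $Cny^{-\nu}$. The expected number of pairs $i\ne j$ with $d(X_i,X_j)\le2Rh$ and $E_iE_j>y$ is at most $CnNy^{-\nu}$. Markov's inequality gives the other two bounds. ∎

On these events, $\sum_Jg_i=1+O(1/N)$, so $\sum_Jg_i^2\asymp1/N$. Assumption 2(3) then gives $V\asymp N^{-1}I$. Consequently $|\zeta_i|\le C\tau/\sqrt N\le n^{-c}$.

**Lemma B.3.** *Whp, the following hold for all $x,x'\in\mathcal X_0$.*

*(a) $\sum_JE_i^2\le CN$ and $\|\sum_iK_{ji}r_{ji}\otimes\epsilon_i\|_1\le CN\delta$. In particular, $|Z(x)|\le C\sqrt{\log n}$.*

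*(b) $|\sum_i\zeta_i(x)\otimes\zeta_i(x')-\bar{\mathbb E}[Z(x)\otimes Z(x')]|\le n^{-c}$ and $\sqrt N\,|\sum_ig_ir_{ji}\otimes\zeta_i|\le n^{-c}$.*

*(c) If $d(x,x')\le h$, then $|Z(x)-Z(x')|\le C\{d(x,x')\log n/h\}^{1/2}+n^{-c}$.*

*(d) With $f_i=\frac12d(\cdot,Y_i)^2$, uniformly for $\omega$ in any fixed compact set,*
$$
\sum_Jw_i\{f_i(\omega)-f_i(m_x)\}=F(\omega;x)-F(m_x;x)+o(1).
$$

*Proof.* Condition on $\mathcal F$. Strong convexity gives $d(m_x,m_{x'})\le|s_x(m_{x'})|\le Cd(x,x')$. For $d(x,x')\le h$, Lemma B.1 therefore gives $N|V(x)-V(x')|\le C\Delta$. For a non-outlier in either window,
$$
|\zeta_i(x)-\zeta_i(x')|\le C\sqrt N\,E_i\{|g_i(x)-g_i(x')|+\Delta/N\}.
$$
Summing yields
$$
\bar{\mathbb E}|Z(x)-Z(x')|^2\le C\Delta,\qquad\sum_i|\zeta_i(x)-\zeta_i(x')|\le C\sqrt N\,\tau\Delta. \tag{B.1}
$$

First restrict $x,x',\omega$ to nets of mesh $n^{-C}$. By Bernstein's inequality, a sum with total variance $\sigma^2$ and terms bounded by $M$ deviates from its mean by at most $C(\sigma\sqrt{\log n}+M\log n)$, simultaneously on these nets. Up to constants, the pair $(\sigma^2,M)$ is:

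- $(N\tau^2,\tau^2)$ and $(N,\tau)$ in (a);
- $(\tau^2/N,\tau^2/N)$ and $(1/N,\tau/N)$ in (b);
- $(\Delta,\tau/\sqrt N)$ in (c);
- $(1/N,\tau/N)$ in (d).

For (d), we use that $f_i$ is $CE_i$-Lipschitz on compact sets. Its increment has conditional mean $F(\omega;X_i)-F(m_x;X_i)+O(\tau^{1-\nu})$, and $F$ is continuous. This proves all assertions on the nets.

The first bound in (a) extends to every $x$ if we use windows of radius $(R+1)h$ on the net. Moving $x$ to the net has $\Delta\le C\log n/N$. By Lemma B.1, this changes the second sum in (a) by $O(\tau\log n)$ and the sum in (d) by $o(1)$. By (B.1), it changes the quantities in (b) and (c) by at most $n^{-c}$. Moving $\omega$ is controlled by $\|\epsilon_i\|_2\le2\tau$ and the Lipschitz bound on $f_i$. ∎

From now on we work on the events of these three lemmas.

Taylor's formula in $z$ and polynomial reproduction show that $\sum_i(w_i,u_i)(s_{X_i}-s_x)=O(h^2)$ in $\|\cdot\|_1$. They also give $\sum_ig_is_{X_i}(m_x)=O(\varrho)$. Omitting the outlier indices changes these sums by $O(1/N)$. Moreover, $\|s_{X_i}-s_x\|_1\le Ch$ in the window. Combining these facts with (A.2) and Lemma B.3(a), we obtain, at every $x$,
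$$
\Bigl\|\sum_J(w_i,u_i)(\ell_i-s_x)\Bigr\|_1\le C\delta,\qquad\Bigl\|\sum_JK_{ji}r_{ji}\otimes(\ell_i-s_x)\Bigr\|_1\le Nn^{-c}, \tag{B.2}
$$
$$
\sum_Jg_i\ell_i(m_x)=V^{1/2}Z+O(\varrho),\qquad\sum_J|V^{-1/2}g_i\ell_i(m_x)-\zeta_i|^2\le n^{-c}. \tag{B.3}
$$

The weights $(w_i,u_i)$ sum to $(1,0)$ before and after a deletion. Thus (B.2) and Lemma B.1(d) give, in $\|\cdot\|_1$,
$$
\mathbf S=(s_x,0)+\sum_{i\in\mathcal L}(w_i,u_i)(\ell_i-s_x)+O(\delta), \tag{B.4}
$$
$$
\mathbf S-\mathbf S^{(-i)}=(w_i,u_i)(\ell_i-s_x)+\sum_{l\in\mathcal L\setminus\{i\}}\phi_{il}(\ell_l-s_x)+O(n^{-c}/N). \tag{B.5}
$$
Here $\phi_{il}\in\mathbb R^2$ and $|\phi_{il}|\le CN^{-2}$. None of (B.2)–(B.5) restricts the size of the outliers.

## C. Local expansions

The first lemma is deterministic. Let $S_0$ be a vector field with $\|S_0\|_2\le C$ and $-\nabla S_0\succeq I$. Suppose it vanishes at a point $\omega_0\in\mathbb B$ at distance at least $c$ from $\partial\mathbb B$. Put
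$$
A=-\nabla S_0(\omega_0),\qquad\Psi(S,U)=A^{-1}(S-U)(\omega_0).
$$
Call $\mathbf S=(S,U)$ *$\eta$-close* if $\|S\|_2\le C$ and $\|\mathbf S-(S_0,0)\|_1\le\eta$.

**Lemma C.1.** *Let $\eta$ be sufficiently small, and let $\mathbf S,\mathbf S'$ be $\eta$-close. Then $S$ has a unique zero $\omega_S$ in $\mathbb B$, and $d(\omega_S,\omega_0)\le2\eta$. Put $\Phi(\mathbf S)=\mathcal C_{\mathbf S}(\omega_S)$. For every $\omega$ within $C\eta$ of $\omega_0$,*
$$
\bigl|\operatorname{Log}_\omega\Phi(\mathbf S)-\operatorname{Log}_\omega\Phi(\mathbf S')-\Psi(\mathbf S-\mathbf S')\bigr|\le C\eta\,\|\mathbf S-\mathbf S'\|_1. \tag{C.1}
$$
*At such $\omega$, the derivative of $\mathcal C_{\mathbf S}$ is $I+O(\eta)$, and $d(\mathcal N_S(\omega),\omega_S)\le Cd(\omega,\omega_S)^2$.*

*Proof.* Along any geodesic in $\mathbb B$, the tangential component of $S$ is strictly decreasing. Hence $S$ has at most one zero. It has one because it points inward on the sphere of radius $2\eta$ about $\omega_0$.

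Use normal coordinates at $\omega_0$ on a ball of radius $C\eta$, and put $\sigma=\|\mathbf S-\mathbf S'\|_1$. On this ball $S'$ has derivative $-A+O(\eta)$. Therefore
$$
0=S(\omega_S)-S'(\omega_{S'})=(S-S')(\omega_0)+O(\eta\sigma)-\{A+O(\eta)\}(\omega_S-\omega_{S'}).
$$
It follows that $\omega_S-\omega_{S'}=A^{-1}(S-S')(\omega_0)+O(\eta\sigma)$.

The field $(\nabla S)^{-1}U$ and its derivative are $O(\eta)$. At any point of the ball, this field differs from $(\nabla S')^{-1}U'$ by $-A^{-1}(U-U')(\omega_0)+O(\eta\sigma)$. Both partial derivatives of $(\omega,v)\mapsto\operatorname{Exp}_\omega v$, and the derivative of $\operatorname{Log}_\omega$, are $I+O(\eta)$ in this range. This gives (C.1) and the assertion about $\mathcal C_{\mathbf S}$.

Finally, Taylor's formula along a geodesic gives
$$
0=S(\omega)+\nabla S(\omega)\operatorname{Log}_\omega\omega_S+O(d(\omega,\omega_S)^2),
$$
which is the Newton bound. ∎

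**Lemma C.2.** *Fix $c_*>0$. At every $x$ with $t_1\le n^{-c_*}$, put $\eta=\delta+t_1$ and $\psi_i=A_x^{-1}g_i\ell_i(m_x)$. Then, for $i\in I(x)$,*
$$
d_i^{[k]}=\psi_i+O(\eta E_i/N+n^{-c}/N),\qquad k\in\{\mathrm{res},1,\ldots,\infty\}, \tag{C.2}
$$
$$
|d_i^{[k]}-d_i^{[\infty]}|\le C(E_i/N)^{2^k},\qquad1\le k<\infty. \tag{C.3}
$$
*Moreover,*
$$
D=\sum_{i\in\mathcal L}d_i^{[\infty]}+A_x^{-1}V^{1/2}Z+O(\varrho+t_1t_2). \tag{C.4}
$$

The essential feature of (C.4) is that its remainder contains no term $t_1^2$.

*Proof. Step 1. Localization.* Take $S_0=s_x$. The full and deleted fields have $\|\cdot\|_2$-norm at most $C\sum_{I(x)}E_i/N\le C$. By (B.5),
$$
\|\mathbf S-\mathbf S^{(-i)}\|_1\le CE_i/N\le C\eta,\qquad\Psi(\mathbf S-\mathbf S^{(-i)})=\psi_i+O(n^{-c}/N). \tag{C.5}
$$
Together with (B.4), this shows that $\mathbf S$ and all $\mathbf S^{(-i)}$ are $C\eta$-close.

The weights may be negative, so we must identify the global minimizers. The triangle inequality gives
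$$
\bigl|f_i(\omega)-f_i(m_x)-\tfrac12d(\omega,m_x)^2\bigr|\le E_i\,d(\omega,m_x).
$$
Since $\sum_iw_i=1$ and $\sum_i|w_i|E_i\le C$, the minimizers exist and lie in a fixed compact set. The same holds after a deletion.

On that set, the outliers and a deletion alter the sum in Lemma B.3(d) by $O(\eta)$. Also, $F(\omega;x)-F(m_x;x)\ge\frac12d(\omega,m_x)^2$. Hence all minimizers converge uniformly to $m_x$, and they are the zeros in Lemma C.1. Thus $\hat m=\Phi(\mathbf S)$ and $\hat m^{(-i)}=\Phi(\mathbf S^{(-i)})$.

*Step 2. The displacements.* Apply (C.1) with $\omega=\hat m$ and use (C.5). This gives (C.2) for $k=\infty$.

Applied to $(S,0)$ and $(S^{(-i)},0)$, (C.1) gives $d(\hat m_h,\hat m_h^{(-i)})\le CE_i/N$. Iterating the Newton bound and applying the Lipschitz map $\mathcal C_{\mathbf S^{(-i)}}$ proves (C.3). This also proves (C.2) for finite $k$.

By (B.2) and the bound on $t_1$, the fitted values in the residual construction are $s_x(\hat m_h)+O(n^{-c})=O(n^{-c})$. In addition, $\hat A=A_x+O(\eta)$, $\Pi=I+O(\eta)$, and $\ell_i(\hat m_h)=\ell_i(m_x)+O(\eta E_i)$. This proves (C.2) for $k=\mathrm{res}$.

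*Step 3. The estimation error.* If $\mathcal L$ is empty, (C.1) gives $D=\sum_J\psi_i+O(\delta^2)$, and (B.3) gives (C.4).

Otherwise, let $\dagger$ be the largest outlier in the window. By (B.4) and (B.5), $\|\mathbf S^{(-\dagger)}-(s_x,0)\|_1\le C(\delta+t_2)$. Therefore (C.1) and (C.5) yield
$$
D-d_\dagger^{[\infty]}=\operatorname{Log}_{\hat m}\Phi(\mathbf S^{(-\dagger)})-\operatorname{Log}_{\hat m}\Phi(s_x,0)=\sum_{i\ne\dagger}\psi_i+O\bigl(\eta(\delta+t_2)+1/N\bigr).
$$
For each of the boundedly many other outliers, (C.2) gives $\psi_i=d_i^{[\infty]}+O(\eta t_2+1/N)$. Finally, $\eta(\delta+t_2)\le\varrho+t_1t_2$, and (B.3) evaluates the sum over $J$. ∎

At the points covered by Lemma C.2, put $\tilde d_i=V^{-1/2}A_xd_i^{[k]}$. Equations (B.3) and (C.2), with Lemma B.3(a) and (b), give
$$
\sum_J|\tilde d_i-\zeta_i|^2\le n^{-c},\qquad\sum_J\tilde d_i^{\otimes2}=I+O(n^{-c}). \tag{C.6}
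$$

## D. Gaussian calibration

A one-sided bound on $W$ in the windows that contain outliers is enough for exact coverage.

**Proposition D.1.** *Under Assumptions 1–3, suppose that whp $W(x)\le|Z(x)|^2+C$ for all $x\in\mathcal X_0$. Then (2) holds.*

*Proof.* Let $\mathcal G^1$ be the set of grid points within $(R+1)h$ of the predictor of an outlier, and put $\mathcal G^0=\mathcal G_n\setminus\mathcal G^1$. These sets are $\mathcal F$-measurable. By (A.1) and Markov's inequality, there is $c_0>0$ such that whp
$$
|\mathcal G^1|\le n^{-2c_0}|\mathcal G_n|. \tag{D.1}
$$
Assign each $x\in\mathcal I_n$ to a nearest grid point, and split $\mathcal I_n=\mathcal I^0\cup\mathcal I^1$ accordingly. By Lemma B.3(c), the assignment changes $Z$ by $o(1/\sqrt{\log n})$. Note also that $|\mathcal G_n|\le h^{-p}n^{o(1)}\le n$.

Given $\mathcal F$, let $G$ be a centered Gaussian process on $\mathcal G_n$ with the covariance of $Z$. Put $M_G=\max_{\mathcal G^0}|G|^2$, and let $H$ be its conditional distribution function. By (G3), $H$ is continuous.

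*Step 1. Windows without outliers.* For $x\in\mathcal I^0$, equations (C.4) and (C.6) give $W(x)^{1/2}=|Z(x)|+O(n^{-c})$. By (G1) and (G3), the distribution function of $\sup_{\mathcal I^0}W$ given $\mathcal F$ is $H+o_p(1)$ uniformly.

By (C.6) and the Gaussian maximal inequality, whp
$$
\max_{x\in\mathcal G^0}\Bigl|W^*(x)^{1/2}-\Bigl|\sum_i\xi_i\zeta_i(x)\Bigr|\Bigr|\le n^{-c}.
$$
Lemma B.3(b), (G2) and (G3) now show that the distribution function of $\max_{\mathcal G^0}W^*$ given the data is also $H+o_p(1)$ uniformly.

*Step 2. Windows near outliers.* Suppose $\mathcal G^1$ is nonempty. Then (D.1) gives $|\mathcal G_n|\ge n^{2c_0}$, so
$$
l_n=2\log|\mathcal G_n|-3c_0\log n\asymp\log n .
$$
For $l\asymp\log n$, we have $\mathbb P(\chi_q^2>l)=e^{-l/2}n^{o(1)}$. Hence
$$
|\mathcal G^1|\,\mathbb P(\chi^2_q>l_n)\le n^{-c_0/2+o(1)}\to0 .
$$
Whp, both $\max_{\mathcal G^1}W^*$ and $\max_{\mathcal G^1}|G|^2$ are therefore at most $l_n$. By (G1), the same holds for $\max_{\mathcal G^1}|Z|^2$. The hypothesis gives $\sup_{\mathcal I^1}W\le l_n+C$.

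By Assumption 3, $\mathcal G^0$ contains $|\mathcal G_n|n^{-o(1)}$ points with disjoint windows. The values of $|G|^2$ at these points are independent. Each exceeds $l_n+c_0\log n$ with probability $n^{c_0+o(1)}/|\mathcal G_n|$. Thus $M_G\ge l_n+c_0\log n$ whp. By Step 1, whp neither $\mathcal I^1$ nor $\mathcal G^1$ affects the corresponding maximum.

*Step 3. Coverage.* We have shown that $H(\sup_{\mathcal I_n}W)$ is asymptotically uniform on $[0,1]$. Since $B_n\to\infty$, we also have $H(\hat c)\to1-\alpha$ in probability. Monotonicity of $H$ gives (2). ∎

## E. Proofs of the main results

### E.1 Proof of Theorem 4.1

Since $\nu\kappa>1$ and $\nu>2$, Lemma B.2 gives $t_1\le n^{-c}$ and $t_1t_2\le\varrho$ at every $x$. Thus Lemma C.2 applies throughout $\mathcal X_0$.

For finite $k$, the condition $\nu\kappa>\theta_k$ is equivalent to $2^k(\kappa-1/\nu)>\kappa/2$. It gives $t_1^{2^k}\le\varrho$. By (C.3), $d_i^{[k]}-d_i^{[\infty]}=O(\varrho)$ for $i\in\mathcal L$. For residuals, (C.2) bounds this difference by $\varrho+Ct_1^2$, which is $O(\varrho)$ when $\nu\kappa>4/3$.

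In every case, (C.4) becomes
$$
V^{-1/2}A_xD=\sum_{i\in\mathcal L}\tilde d_i+Z+O(n^{-c}).
$$
In (1), take $\lambda_i=1$ for $i\in\mathcal L$. By (C.6), the remaining vector is a combination of $(\tilde d_i)_{i\in J}$ whose coefficient vector has norm at most $|Z|+n^{-c}$. Hence
$$
W\le|\mathcal L|+(|Z|+n^{-c})^2\le|Z|^2+C.
$$
Proposition D.1 completes the proof. ∎

### E.2 Proof of Theorem 4.2

*Step 1. Common preparations.* Since $|\mathcal G_n|\le n$, a chi-square union bound shows that $\max_{\mathcal G_n}W^*>3\log n$ has conditional probability $o(1)$, for all data. Hence whp
$$
\hat c\le3\log n. \tag{E.1}
$$
For any unit vector $\hat{\mathbf n}$, (1) and the Cauchy–Schwarz inequality give
$$
W\ge\frac{\langle\hat{\mathbf n},D\rangle^2}{\sum_i\langle\hat{\mathbf n},d_i^{[k]}\rangle^2}. \tag{E.2}
$$
We will use (E.2) in windows with a single outlier $\dagger$, taking $\hat{\mathbf n}\perp d_\dagger^{[k]}$.

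Bernstein's inequality and rotation invariance of the limiting design give constants $c_1,c_2>0$ such that, whp, at all grid points and for $|z_i|\le h$,
$$
Nw_i=c_1+O(\delta),\qquad Nu_i=c_2\Bigl(\frac{|z_i|^2}{h^2}-\frac p{p+2}\Bigr)+O(\delta). \tag{E.3}
$$
The second formula is for RRBC. Its limit is a radial quadratic with integral zero and positive second moment over the ball. In particular, the full and deleted local linear weights are nonnegative, so all objectives are strongly convex.

Choose $cn/N$ grid points with disjoint windows. In each window, prescribe $Nn^{-o(1)}$ indices according to the predictors. Also prescribe a set of responses of probability $\pi_n$ on which $\mathcal E>\tau$. Call the window *selected* if it has exactly one outlier, with a prescribed index and a prescribed response. Given the predictors, these events are independent. By (A.1), each has probability at least $N\pi_nn^{-o(1)}$. If $n\pi_n\ge n^c$, then whp
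$$
\text{at least }n^{1-o(1)}\pi_n\text{ windows are selected.} \tag{E.4}
$$

Fix $y_0\in\mathbb H^2$. Identify tangent spaces with $\mathbb C$ by radial parallel transport from $y_0$, and write $y=\operatorname{Exp}_{y_0}(\rho e^{\mathrm i\vartheta})$. Let $\mathsf b_\vartheta$ be the Busemann function of direction $\vartheta$, normalized to vanish at $y_0$, and put $v_\vartheta=-\operatorname{grad}\mathsf b_\vartheta$. In the hyperboloid model,
$$
2\cosh d(\cdot,y)=e^{\rho+\mathsf b_\vartheta}+e^{-\rho+\mathsf b_{\vartheta+\pi}}.
$$
For large $\rho$, this gives $d(\cdot,y)=\rho+\mathsf b_\vartheta+O(e^{-2\rho})$ in every $C^j$ norm on a fixed ball. Consequently,
$$
\|\ell_y-\rho v_\vartheta\|_j\le C_j\qquad\text{for all }y\text{ and }j. \tag{E.5}
$$
Thus $\mathcal E(y)\asymp1+\rho$ and $\|\ell_y\|_4\le C\mathcal E(y)$. Since $s_z=s$ does not depend on $z$, the proofs of (B.4) and (B.5) apply also in $\|\cdot\|_3$.

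Choose $\beta>\nu$ with $\beta\kappa<\theta_k$. In both examples below, $\rho$ and $\vartheta$ are independent, and $\mathbb P(\rho>\sigma u)=u^{-\beta}$ for $u\ge1$. The law of $\vartheta$ has a density invariant under rotation by $2\pi/3$. Hence $m\equiv y_0$ and $A_x=a_0I$ for some $a_0\ge1$, and Assumption 2 holds.

*Step 2. Finitely many Newton steps.* Take $\sigma=1$, and give $\vartheta$ the density $(1+\cos3\vartheta)/(2\pi)$.

Along a unit-speed geodesic, the distance $f$ to $y$ satisfies $f''=(1-f'^2)\coth f$. Suppose the geodesic leaves $y_0$ at angle $\varphi$ to the direction of $y$. Then the third derivative of $f^2/2$ at zero is $\mu(\rho)\cos\varphi\sin^2\varphi$, where
$$
\mu(\rho)=\frac{\rho(\cosh2\rho+2)-\frac32\sinh2\rho}{\sinh^2\rho}.
$$
The power series of the numerator shows that $\mu>0$. Using $4\cos\varphi\sin^2\varphi=\cos\varphi-\cos3\varphi$, we obtain in normal coordinates
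$$
F(e)=F(0)+\frac{a_0}2|e|^2-\frac{\mathbb E\mu(\rho)}{48}\operatorname{Re}(e^3)+O(|e|^4). \tag{E.6}
$$

Put $t=N^{-2^{-k-1}}n^\varepsilon$. Choose $\varepsilon>0$ so small that $t\le n^{-c}$ and $n(Nt)^{-\beta}\ge n^c$. This is possible because $\beta\kappa<\theta_k$. By (E.4), whp some window has a single outlier, with
$$
|z_\dagger|\le h/2,\qquad Nt\le\rho_\dagger\le2Nt,\qquad\bigl|\sin\bigl\{((-2)^k-1)\vartheta_\dagger\bigr\}\bigr|\ge\tfrac12. \tag{E.7}
$$
In this window, $w_\dagger\asymp g_\dagger\asymp1/N$ by (E.3). Also $t_1\asymp t$, $t_2=0$ and $\delta=o(t^{2^k})$.

Write $S'=S^{(-\dagger)}$, so that $\|S'-s\|_3\le C\delta$. Let $e_j$ be the normal coordinate of $\mathcal N_{S'}^{\,j}(\hat m_h)$ at the zero of $S'$. By (C.1) and (B.5),
$$
e_0=a_0^{-1}w_\dagger\rho_\dagger e^{\mathrm i\vartheta_\dagger}+o(t).
$$

Suppose a gradient has the expansion $Ae+Q(e)+O(|e|^3)$ in normal coordinates at its zero, with $Q$ quadratic. A Newton step then sends $e$ to $A^{-1}Q(e)+O(|e|^3)$. The Riemannian corrections are cubic because the metric is $I+O(|e|^2)$ and the Christoffel symbols are $O(|e|)$.

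The coefficients for $-S'$ converge to those given by (E.6). The gradient of $\operatorname{Re}(e^3)$ is $3\bar e^{\,2}$. Therefore
$$
e_{j+1}=-\frac{\mathbb E\mu(\rho)}{16a_0}\,\bar e_j^{\,2}+o(|e_j|^2).
$$
It follows that $|e_k|\asymp t^{2^k}$ and $\arg e_k=(-2)^k\vartheta_\dagger+o(1)$ modulo $\pi$.

The correction map has derivative $I+o(1)$, so $d_\dagger^{[\infty]}-d_\dagger^{[k]}=e_k+o(|e_k|)$. Equation (C.4) gives $D=d_\dagger^{[\infty]}+O(\delta)$. Hence
$$
D-d_\dagger^{[k]}=e_k+o(t^{2^k}). \tag{E.8}
$$
By (C.2), the direction of $d_\dagger^{[k]}$ is $e^{\mathrm i\vartheta_\dagger}+o(1)$. For its unit normal $\hat{\mathbf n}$, (E.7) and (E.8) give $|\langle\hat{\mathbf n},D\rangle|\ge ct^{2^k}$.

The outlier contributes nothing to the denominator of (E.2). The other terms sum to at most $C/N$ by (C.6). Thus
$$
W\ge cNt^{2^{k+1}}=cn^{2^{k+1}\varepsilon},
$$
which exceeds the bound (E.1).

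*Step 3. Residuals.* Use the model and window of Step 2 with $k=1$. It suffices to prove (E.8) with $d_\dagger^{[\mathrm{res}]}$ in place of $d_\dagger^{[1]}$.

Evaluate all fields at $\hat m_h$, and put $\hat A'=-\nabla S'$ and $\mathcal H=-\nabla\ell_\dagger$. By (B.5),
$$
S'=-w_\dagger\ell_\dagger+O(1/N),\qquad\hat A=\hat A'+w_\dagger\mathcal H+O(1/N).
$$
The zero of $S'$ is within $C\delta$ of $y_0$. The definition of $e_1$ therefore gives
$$
-\operatorname{Log}_{\hat m_h}y_0=\hat A'^{-1}w_\dagger\ell_\dagger+e_1+o(t^2).
$$
We have $\hat A'=a_0I+O(t)$, $|w_\dagger\mathcal H|\le Ct$ and $\mathcal H\ell_\dagger=\ell_\dagger$. Hence
$$
(\hat A'^{-1}-\hat A^{-1})w_\dagger\ell_\dagger=\hat A^{-1}\{w_\dagger\mathcal H+O(1/N)\}\{a_0^{-1}w_\dagger\ell_\dagger+O(t^2)\}=O(t/N+t^3).
$$

By (B.4), the correction moves $\hat m_h$ along the vector $-\hat A^{-1}u_\dagger\ell_\dagger+O(\delta)$. On this segment, $-\nabla\ell_{y_0}=I+O(t^2)$. Combining these estimates gives
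$$
\Pi^{-1}D=\hat A^{-1}g_\dagger\ell_\dagger+e_1+o(t^2).
$$
Finally, $\Pi^{-1}d_\dagger^{[\mathrm{res}]}=\hat A^{-1}g_\dagger\ell_\dagger+O(1/N)$, because the fitted values are bounded. This is the required form of (E.8).

*Step 4. Exact deletion.* Now $\beta\kappa<1$. Put $\varepsilon=(1-\beta\kappa)/2$ and $T=4/\sqrt\varepsilon$. Let $\vartheta$ be uniform, and let $\mathbb B$ be the ball of radius $T+1$ about $y_0$.

The field $S_T=s+Tv_0$ is minus the gradient of the strongly convex function $F+T\mathsf b_0$. By reflection symmetry, its zero $\omega_T$ lies on the ray $\vartheta=0$, at a distance $r\in(0,T]$ from $y_0$. Let $\mathbf n$ be the unit normal along this ray. By the same symmetry, $\mathbf n$ is an eigenvector of $-\nabla S_T(\omega_T)$. Its eigenvalue $a_T$ is at least $T$, since the Hessian of $\mathsf b_0$ equals one in that direction.

Define
$$
\sigma_0^2=\mathbb E\langle\mathbf n,\ell_Y(y_0)\rangle^2,\qquad\sigma_T^2=\mathbb E\langle\mathbf n,\ell_Y(\omega_T)\rangle^2,\qquad\Lambda=\frac{a_T}{a_0}\cdot\frac r{\sinh r}\cdot\frac{\sigma_0}{\sigma_T}.
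$$
The map $\operatorname{Log}_{\omega_T}$ is 1-Lipschitz, and its derivative at $y_0$ is $\operatorname{diag}(1,r/\sinh r)$. As the scale $\sigma$ tends to zero, dominated convergence gives $a_0\to1$, $r\to T$ and $\sigma_T/\sigma_0\to T/\sinh T$. Fix $\sigma>0$ so small that $\Lambda\ge T/2$.

Select the windows with a single outlier satisfying
$$
\max\Bigl\{|\vartheta_\dagger|,\ \Bigl|\frac{c_1\rho_\dagger}N-T\Bigr|,\ \Bigl|\frac{|z_\dagger|^2}{h^2}-\frac p{p+2}\Bigr|\Bigr\}\le\frac1{\log n}.
$$
Whp, each window has at least $cN/\log n$ admissible indices, and $\pi_n=N^{-\beta}n^{-o(1)}$. By (E.4), at least $n^\varepsilon$ windows are selected whp. All estimates below are uniform over these windows.

By (B.4), (E.3) and (E.5), $\mathbf S\to(S_T,0)$ in $\|\cdot\|_1$. For $i\in J$, (B.5) gives $\|\mathbf S-\mathbf S^{(-i)}\|_1\le CE_i/N$. At $\omega_T$, the field $s$ is orthogonal to $\mathbf n$, and $\langle\mathbf n,\ell_\dagger\rangle=o(N)$. Lemma C.1 with $S_0=S_T$, together with (B.5), therefore gives $\hat m\to\omega_T$ and
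$$
|d_i^{[\infty]}|\le CE_i/N,\qquad\langle\mathbf n,d_i^{[\infty]}\rangle=a_T^{-1}g_i\langle\mathbf n,\ell_i(\omega_T)\rangle+o(E_i/N),\qquad i\in J.
$$
Lemma C.1 with $S_0=s$, together with (B.3)–(B.5), gives
$$
\operatorname{Log}_{y_0}\hat m^{(-\dagger)}=a_0^{-1}V^{1/2}Z+O(\varrho).
$$
In particular, $\hat m^{(-\dagger)}\to y_0$. A unit normal $\hat{\mathbf n}$ to $d_\dagger^{[\infty]}$ can thus be chosen to converge to $\mathbf n$.

Write $\bar g^2=\sum_Jg_i^2\asymp1/N$, so that $V=\bar g^2\{\sigma_0^2I+o(1)\}$. Bernstein's inequality given $\mathcal F$, applied as in Lemma B.3(a), shows that the denominator of (E.2) is $(1+o(1))\bar g^2\sigma_T^2/a_T^2$. For the numerator,
$$
\langle\hat{\mathbf n},D\rangle=\bigl\langle\hat{\mathbf n},\operatorname{Log}_{\hat m}\hat m^{(-\dagger)}-\operatorname{Log}_{\hat m}y_0\bigr\rangle=\frac r{\sinh r}\cdot\frac{\bar g\sigma_0}{a_0}\langle\mathbf n,Z\rangle+o(\delta).
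$$
Hence $W^{1/2}\ge\Lambda|\langle\mathbf n,Z\rangle|-o(\sqrt{\log n})$.

The selected windows are disjoint and $\mathcal F$-measurable. By (G1), the maximum of $\langle\mathbf n,Z\rangle$ over them is within Kolmogorov distance $o(1)$ of a maximum of at least $n^\varepsilon$ independent standard normal variables. It therefore exceeds $\sqrt{\varepsilon\log n}$ whp. Since $\Lambda^2\varepsilon\ge4$, we obtain $\max_{\mathcal G_n}W\ge(4-o(1))\log n$. This exceeds the bound (E.1). ∎

### E.3 Proof of Theorem 4.3

Fix $x$, and translate so that $m_x=0$. Then $D=\hat m=\sum_ig_iY_i$.

For US, the $g_i$ are the local linear weights. For RRBC with $b=h$ and $K_2=K_1$, they equal the kernel times a quadratic polynomial, and they reproduce quadratics. They are therefore the local quadratic weights. The same holds after a deletion.

Write $r_i$ for the corresponding design vectors, $\hat\Theta$ for the fitted coefficients, and $H_{ii}\in[0,C/N]$ for the leverages. Newton's method is exact after one step. The deletion formula for least squares gives
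$$
(1-H_{ii})\,d_i^{[k]}=g_i(Y_i-\hat\Theta r_i).
$$
By (1), it follows that $W\le|\lambda|^2$ for every $\lambda$ satisfying
$$
\sum_i\lambda_ig_iY_i=D,\qquad\sum_i\lambda_ig_ir_i=0 .
$$
Take $\lambda_i=1$ for $i\in\mathcal L$. The outlying responses cancel, whatever their size. By (B.3), the remaining equations read
$$
\sum_J\lambda_i\bigl(V^{-1/2}g_iY_i,\ \sqrt Ng_ir_i\bigr)=\bigl(Z+O(n^{-c}),\ O(N^{-1/2})\bigr). \tag{E.9}
$$
By (B.3) and Lemma B.3(b), the sum of the outer products of the vectors on the left is
$$
\operatorname{diag}\Bigl(I,\ N\sum_Jg_i^2r_i^{\otimes2}\Bigr)+O(n^{-c}).
$$

We have $Ng_i=K_{1i}P(z_i/h)$, where $P$ has degree at most two. Its coefficient norm is of order one, by Lemma B.1(d) and $\sum_ig_i=1$. For polynomials $Q$ of degree at most two, compactness gives $|PQ|\ge c|P||Q|$. Lemma B.1(b), applied to $PQ$, shows that the second block is bounded below by $cI$. Omitting the outliers changes this block by only $O(1/N)$.

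Thus (E.9) has a solution with $\sum_J\lambda_i^2\le|Z|^2+o(1)$. Consequently $W\le|Z|^2+C$ at every $x$, and Proposition D.1 applies. ∎
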